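# The Number of Kernel Evaluations Needed for Least Square Regression with Indefinite Kernels and Unbounded Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors, how many values of a general bounded kernel must be computed in the worst case to fit a kernel network to a prescribed accuracy. The kernel need not be symmetric or positive semi-definite, and the outputs need only a bounded second moment. For known regularity $r>0$ and capacity exponent $0<\gamma\le1$, mean squared error $\varepsilon$ takes $\varepsilon^{-\max\{2r+2\gamma,\,1+2r\gamma\}/(2r)}$ evaluations. The lower bound holds for every adaptive randomized method that sees the inputs only through the kernel, whatever its sample size. The upper bound is attained at the minimax sample size, also for independent non-identical samples whose kernel moments converge at rate $1/t$. In particular, the minimax rate for $T$ examples can be reached with $o(T)$ evaluations exactly when $\gamma<1/2$. For i.i.d. samples with bounded conditional variance, $1+2r\gamma$ is replaced by $1$. Thus assuming only a second moment raises the exponent exactly when $(1-r)(1-\gamma)>1/2$.

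**Keywords:** Indefinite Kernel; Coefficient Regularization; Unbounded Hypothesis; Non-Identical Sampling; Integral Operator; Query Complexity

## 1. Introduction

This paper asks how much of an indefinite kernel matrix must be computed in order to learn from it.

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Given a sample $z=\{(x_t,y_t)\}_{t=1}^T$ and a bounded kernel $K$, we estimate $f_\rho$ by a kernel network

$$f_\alpha=\sum_{t=1}^T\alpha_tK(\cdot,x_t).\tag{1.1}$$

Coefficient regularization chooses $\alpha$ to minimize $\frac1T\sum_t(f_\alpha(x_t)-y_t)^2+\lambda T\sum_t\alpha_t^2$. It requires neither symmetry nor positivity of $K$ [2,3]. Cai [4] studied it under the non-identical sampling of Smale and Zhou [5], with bounds on all conditional moments of $y$. Chang and Luo [1] weakened these bounds to the *unbounded hypothesis* $\int y^2d\rho\le M^2$. These algorithms compute all $T^2$ kernel values.

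Optimal rates [6] and Nyström subsampling [7] are available for indefinite kernels under a condition on the singular functions, which forces the integral operator to be of trace class. Random feature theory [8,9] covers general bounded features and bounds the number of features, each of which is evaluated on every example. For Mercer kernels there are fast leverage score methods [10,11] and lower bounds on the number of evaluations [12,13]. Those lower bounds concern the training problem, and [13] asks for tight bounds in terms of statistical risk. For bounded indefinite matrices, sampling bounds are known for spectral approximation [14,15].

We find the worst-case number of evaluations needed for a prescribed risk, with a general kernel and under the unbounded hypothesis. The exponent has two regimes. One of them is caused by the relaxation made in [1] and disappears when the conditional variance is bounded.

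## 2. Assumption and Main Results

The examples are independent. The $t$-th has law $\rho^{(t)}$, with marginal $\rho_X^{(t)}$ and conditional distribution $\rho(\cdot|x)$. The kernel is Borel measurable and $|K|\le1$. We write $\|\cdot\|$ for the norm of $L^2_{\rho_X}$ and for operator norms, and $|\cdot|$ for Euclidean norms. Put

$$Lg(x)=\int K(x,u)g(u)\,d\rho_X(u),\qquad \mathcal N(\mu)=\operatorname{tr}\big[LL^*(LL^*+\mu)^{-1}\big].$$

The operator $LL^*$ is the operator $L_{\tilde K}$ of [1], and $\mathcal N(\mu)\le1/\mu$ always holds.

**Definition 1.** Fix $r>0$, $0<\gamma\le1$, $M\ge2$, $C_0\ge2$ and $C_1\ge0$. The class $\mathcal U$ consists of all $(X,K,\rho,\{\rho^{(t)}\})$ such that

$$f_\rho=(LL^*)^rg\ \text{ with }\|g\|\le1,\qquad \mathcal N(\mu)\le C_0\mu^{-\gamma}\quad(0<\mu\le1),\tag{2.1}$$

$$\int y^2d\rho\le M^2,\qquad\int y^2d\rho^{(t)}\le M^2\quad\text{for all }t,\tag{2.2}$$

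and, for all $t$, all $u,v\in X$ and each of the functions $h=K(\cdot,u)K(\cdot,v)$, $K(u,\cdot)K(v,\cdot)$, $f_\rho K(\cdot,u)$,

$$\Big|\int h\,d(\rho_X^{(t)}-\rho_X)\Big|\le C_1/t.\tag{2.3}$$

The subclass $\mathcal V$ consists of the problems with $\rho^{(t)}=\rho$ and $\operatorname{Var}(y|x)\le M^2$ for all $x$.

For $\gamma=1$ the capacity condition is automatic. Condition (2.2) is the unbounded hypothesis, imposed also on the sampling laws. Condition (2.3) is automatic for i.i.d. samples. If $K$ and $f_\rho$ are Hölder continuous, it follows from the exponential convergence in the corresponding dual Hölder norm assumed in [1,5].

**Definition 2.** A *method* receives $y_1,\dots,y_T$ and evaluates entries $K(x_t,x_{t'})$ one at a time. It may randomize, and each choice may depend on everything seen so far. It has no other access to the inputs. It returns the coefficients of a network $f_z$ of the form (1.1).

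For a class $\mathcal C$, let $Q_{\mathcal C}(\varepsilon)$ be the infimum of the worst-case expected number of evaluations, over all $T$ and all methods with $\mathbb E\|f_z-f_\rho\|^2\le\varepsilon$ throughout $\mathcal C$.

Methods, and the constants in $\lesssim$, may depend on the parameters of the class. The notation $\tilde O$ also hides a fixed power of $\log T$ or $\log(1/\varepsilon)$. Put

$$\kappa=\max\{2r+2\gamma,\ 1+2r\gamma\},\qquad\kappa_0=\max\{2r+2\gamma,\ 1\}.$$

**Theorem 3.** For every sufficiently large $T$ there is a method which, throughout $\mathcal U$, satisfies

$$\mathbb E\|f_z-f_\rho\|^2\lesssim T^{-2r/(2r+1)}$$

and makes $\tilde O(T^{\kappa/(2r+1)})$ evaluations in expectation.

**Theorem 4.** For all sufficiently small $\varepsilon$,

$$\varepsilon^{-\kappa/(2r)}\lesssim Q_{\mathcal U}(\varepsilon)\le\tilde O\big(\varepsilon^{-\kappa/(2r)}\big),\qquad \varepsilon^{-\kappa_0/(2r)}\lesssim Q_{\mathcal V}(\varepsilon)\le\tilde O\big(\varepsilon^{-\kappa_0/(2r)}\big).$$

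The lower bounds already hold for i.i.d. samples from finite spaces.

**Remark 5.** The rate in Theorem 3 is minimax on $\mathcal U$ for every $\gamma$, because the variance may concentrate on a small set (compare [16]). Take $X=\{0,1\}$, $\rho_X(1)=\lambda=T^{-1/(2r+1)}$ and $K(x,u)=x$. Let $y=0$ at $0$, and let $y$ be Gaussian with mean $\pm\lambda^{r-1/2}$ and variance $1/\lambda$ at $1$. Both problems lie in $\mathcal U$. Their regression functions are $2\lambda^r$ apart and their sample laws have Kullback–Leibler divergence $2$, so the two-point bound [17] applies.

Since $\kappa<2r+1$ exactly when $\gamma<1/2$, this is exactly the range in which $o(T)$ evaluations achieve the minimax rate.

**Remark 6.** For bounded outputs and $1/2\le r\le1$, the bounds of [8] reach error $\varepsilon$ with $\tilde O(\varepsilon^{-(2r+1+2r\gamma)/(2r)})$ evaluations. If the ideal feature distribution is supplied free, they give $\tilde O(\varepsilon^{-(4r+2\gamma-1)/(2r)})$. Our exponent is smaller than the first unless $(r,\gamma)=(1/2,1)$, and smaller than the second whenever $r>1/2$.

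## 3. Error Analysis

We first choose centres, then reduce to about $\lambda^{-\gamma}$ features, and finally estimate the coefficients from randomized values of these features.

Let $J$ be the largest integer for which $\lambda=4^{-J}$ satisfies $\lambda^{2r+1}\ge c_*/T$, where $c_*$ is a large constant. In the upper bounds we write

$$\varepsilon=\lambda^{2r},\quad\delta_j=2^{-j},\quad\lambda_j=\delta_j^2,\quad N_j=\lambda_j^{-\gamma},\quad\delta=\delta_J,\quad N=N_J.$$

Only examples with $t>T/2$ are used. They are divided in advance into disjoint batches, and *fresh* means taken from a new batch. Thus (2.3) holds with the bound $\Delta=2C_1/T\lesssim\lambda\varepsilon$, and $\Delta\le\lambda/40$ for large $T$.

Let $\Lambda$ be an integer of order $\log T$. An event is *rare* if its probability is at most $T^{-D}$, where $D$ can be made as large as needed by increasing the constant in $\Lambda$. A union of polynomially many rare events is rare.

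We write $G'\approx_\mu G$ if $0.9(G+\mu)\preceq G'+\mu\preceq1.1(G+\mu)$. This relation persists when $\mu$ increases. We use the operator monotonicity of $t^s$ for $0\le s\le1$, and the identity

$$\min_g\{\|h-Ug\|^2+\mu\|g\|^2\}=\mu\langle h,(UU^*+\mu)^{-1}h\rangle.\tag{3.1}$$

### 3.1 Estimate for the Measure Error

A *section map* is $b(v)=K(v,\cdot)$ or $b(v)=K(\cdot,v)$, with values in $L^2(\nu)$ for a measure $\nu$ of mass at most $2$. Atoms added to a measure are treated as separate coordinates. Put $G=\int b\otimes b\,d\rho_X$, and define $G_t$ in the same way from $\rho_X^{(t)}$.

**Lemma 7.** For a section map, $t>T/2$ and $\mu\ge\lambda$,

$$\|G_t-G\|\le2\Delta,\qquad\int\mu\langle b,(G+\mu)^{-1}b\rangle\,d\rho_X^{(t)}\le2\mu\operatorname{tr}[G(G+\mu)^{-1}]+2\Delta.$$

*Proof.* By (2.3), $G_t-G$ has a kernel bounded by $\Delta$, and $|\operatorname{tr}(G_t-G)|\le2\Delta$. With $H=G(G+\mu)^{-1}$, the integral equals

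$$\operatorname{tr}[(I-H)G_t]\le\mu\operatorname{tr}H+2\Delta(1+\operatorname{tr}H).\qquad\square$$

To *thin at level $j$* with $p:X\to(0,1]$, take $m_j=\Lambda/\lambda_j$ fresh candidates. Keep each candidate $v$ with probability $p(v)$, and give it weight $1/(m_jp(v))$.

**Lemma 8.** Let $b$ be a section map or the constant $1$. Let $\hat G$ be the weighted sum of $b\otimes b$ over the kept points. Call $v$ *bad* if $\lambda_j\langle b(v),(G+\lambda_j)^{-1}b(v)\rangle>4p(v)$. Outside a rare event, either some candidate is bad or $\hat G\approx_{\lambda_j}G$.

*Proof.* Replace $p$ by $1$ on the bad set. This removes all bad points, since $\|b\|^2\le2$. It changes nothing unless a candidate was bad.

Multiply the summands on both sides by $(G+\lambda_j)^{-1/2}$. We obtain independent operators $0\preceq Y_i\preceq U:=4/\Lambda$. By Lemma 7, $\sum\mathbb EY_i$ is within $1/20$ of $G(G+\lambda_j)^{-1}$. Moreover $\sum\mathbb EY_i^2\preceq V:=U\sum\mathbb EY_i$, where $\|V\|\le\sigma^2:=2U$ and $\operatorname{tr}V\le2U/\lambda_j$. Under these conditions the operator Bernstein inequality [18,19] gives, for $\tau\ge\sigma+U/3$,

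$$\mathbb P\Big(\Big\|\sum(Y_i-\mathbb EY_i)\Big\|>\tau\Big)\le14\Big(1+\frac{\operatorname{tr}V}{\sigma^2}\Big)\exp\Big(-\frac{\tau^2}{2\sigma^2+2U\tau/3}\Big).$$

Take $\tau=1/20$. $\square$

### 3.2 Choice of the Centres

Put $K^x=K(x,\cdot)$ and $K_u=K(\cdot,u)$. Define

$$R_\mu(x)=\mu\langle K^x,(L^*L+\mu)^{-1}K^x\rangle,\qquad w_j(x)=1+\langle K^x,(L^*L+\lambda_j)^{-1/2}K^x\rangle,\qquad\omega_j=\delta_jw_j.$$

A prime denotes the same object for the transposed kernel. The function $w_j-1$ is a regularized diagonal of the polar factor $(LL^*)^{1/2}$. In [6,7] that diagonal is assumed bounded. We sample according to it instead.

Spectral calculus gives

$$\delta_j\le\omega_j\le2,\qquad\omega_{j+1}\le\omega_j\le2\omega_{j+1},\qquad R_{\lambda_j}\le\omega_j,$$

$$w_j(x)-1=\frac2\pi\int_0^\infty\frac{R_{\lambda_j+\tau^2}(x)}{\lambda_j+\tau^2}\,d\tau.\tag{3.2}$$

Let $B_j=\int w_j\,d\rho_X=\int w_j'\,d\rho_X$. This sequence is nondecreasing, and

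$$B_j=1+\frac2\pi\int_0^\infty\mathcal N(\lambda_j+\tau^2)\,d\tau\lesssim1+\int_0^1(\delta_j+\tau)^{-2\gamma}d\tau.$$

Together with Lemma 7 and (3.2), this yields

$$B_j^2=\tilde O(1+\lambda_jN_j^2),\qquad\int\omega_j\,d\rho_X^{(t)}\le2\delta_jB_j.\tag{3.3}$$

The next lemma shows that $w_j'$ controls the leverage of a column even after an arbitrary row is appended to the operator.

**Lemma 9.** Fix $x$. Let $a=\delta_j/w_j(x)$ and $b(u)=(K_u,\sqrt a\,K(x,u))$. For every $u$,

$$\lambda_j\langle b(u),(G+\lambda_j)^{-1}b(u)\rangle\le2\omega_j'(u).$$

*Proof.* By block inversion the left side is

$$R'_{\lambda_j}(u)+\frac{\lambda_ja\,e^2}{\lambda_j+aR_{\lambda_j}(x)},\qquad e=K(x,u)-\langle K_u,(LL^*+\lambda_j)^{-1}LK^x\rangle.$$

In the factorization

$$(LL^*+\lambda_j)^{-1}L=(LL^*+\lambda_j)^{-1/4}\big[(LL^*+\lambda_j)^{-1/2}L\big](L^*L+\lambda_j)^{-1/4},$$

the middle factor is a contraction. Hence

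$$|e|\le1+\sqrt{(w_j(x)-1)(w_j'(u)-1)}\le\sqrt{w_j(x)w_j'(u)}.$$

So $ae^2\le\omega_j'(u)$, and the claim follows. $\square$

**Construction.** As in [11], we proceed from coarse to fine scales. For $j=0,\dots,J$, put $p_j=\min\{1,\hat\omega_0,\dots,\hat\omega_{j-1}\}$, and define $p_j'$ similarly.

Thin at level $j$ with $p_j$ to obtain rows $\xi_i$ with weights $a_i'$. Independently, thin with $p_j'$ to obtain columns $u_l$ with weights $a_l$. Evaluate $A_{il}=\sqrt{a_i'a_l}\,K(\xi_i,u_l)$ and set

$$k(x)=\big(\sqrt{a_l}K(x,u_l)\big)_l,\qquad\hat C=A^\top A,\qquad\hat\omega_j(x)=\delta_j\big(1+k(x)^\top(\hat C+\lambda_j)^{-1/2}k(x)\big).$$

Define $\hat\omega_j'$ by exchanging rows and columns. For the analysis, let $\Phi c=c^\top k(\cdot)$ and $C=\Phi^*\Phi=\int kk^\top d\rho_X$.

The coin with probability $p_j(x)$ is tossed by *screening*. Draw a uniform number in $[0,1]$, compute $\hat\omega_0(x),\dots,\hat\omega_{j-1}(x)$ in order, and reject as soon as one falls below that number. If $x$ passes, $p_j(x)$ is known. Note that $p_j\ge\delta$ always.

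**Proposition 10.** The construction uses $\tilde O(1/\lambda)$ inputs and $\tilde O(\lambda^{-1}+N^2)$ expected evaluations. Outside a rare event there is a set $X_0$, with $\rho_X^{(t)}(X_0)\le T^{-D}$ for all $t\le T$, such that the following statements and their transposes hold. Here $k,\Phi,C,\hat C$ belong to level $J$, and $j\le J$.

(a) $\sum a_l\le2$, $\ \Phi\Phi^*\approx_\lambda LL^*$ and $\hat C\approx_\lambda C$.

(b) Outside $X_0$, $\ \omega_j/2\le p_j\le4\omega_j$ and $\lambda_jk^\top(C+\lambda_j)^{-1}k\le2\omega_j$.

(c) $\operatorname{tr}[C(C+\lambda_j)^{-1}]\lesssim N_j$.

(d) Screening a fresh input at level $j$ costs $\tilde O(B_j^2)$ expected evaluations, and it passes with probability $\lesssim\delta_jB_j$.

*Proof.* Consider an auxiliary process in which each $\hat\omega_j$ is truncated to $[\omega_j/2,2\omega_j]$, and likewise $\hat\omega_j'$. In this process $\omega_j/2\le p_j\le4\omega_j$ everywhere. Fix $j$ and $x$, condition on the earlier levels, and let $k,\Phi,C,\hat C$ refer for now to level $j$. Each assertion below holds outside a rare event.

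Lemma 8 with $b=1$ gives $\sum a_l\le2$. For the map in Lemma 9 no point is bad, so $\hat G\approx_{\lambda_j}G$. Its first block gives $\Phi\Phi^*\approx_{\lambda_j}LL^*$. At the vector $(-h,a^{-1/2})$, the quadratic forms of $G+\lambda_j$ and $\hat G+\lambda_j$ are

$$\|K^x-L^*h\|^2+\lambda_j\|h\|^2+\omega_j(x),\qquad|k(x)-\Phi^*h|^2+\lambda_j\|h\|^2+\omega_j(x).$$

Add $(\mu-\lambda_j)\|h\|^2$ to both and minimize using (3.1). For all $\mu\ge\lambda_j$ we obtain

$$\big|\mu k(x)^\top(C+\mu)^{-1}k(x)-R_\mu(x)\big|\le0.1\big(R_\mu(x)+\omega_j(x)\big).\tag{3.4}$$

The row candidates are independent of the columns, so they all satisfy (3.4). None is then bad for $b=k$, and Lemma 8 gives $\hat C\approx_{\lambda_j}C$.

Divide (3.4) by $\mu$ and integrate as in (3.2). This shows that $1+k(x)^\top(C+\lambda_j)^{-1/2}k(x)$ is within $0.2w_j(x)$ of $w_j(x)$. By operator monotonicity, $\hat\omega_j(x)\in[\omega_j(x)/2,2\omega_j(x)]$ before truncation.

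Each candidate is independent of the preceding levels. Hence no value at a candidate is ever truncated, and the two processes keep the same points with the same weights. Let $X_0$ be the set where, at some level and for $K$ or its transpose, truncation occurs or (3.4) fails. Fubini's theorem and Markov's inequality bound its measure. This proves (a) and (b), since $R_{\lambda_j}\le\omega_j$ and $\omega_J\le\omega_j$.

For (c), part (a) gives

$$\operatorname{tr}[C(C+\lambda_j)^{-1}]\le\frac1{0.9}\sum_la_l\frac{R'_{\lambda_j}(u_l)}{\lambda_j}.$$

In the auxiliary process, given the earlier levels, the candidates contribute independently to this sum. Each contributes at most $2/\Lambda$, because $R'_{\lambda_j}/\lambda_j\le\omega_J'/\lambda$. The mean is at most $2\mathcal N(\lambda_j)+1$ by Lemma 7. The scalar Chernoff bound proves (c).

By (3.3), the Chernoff bound also shows that level $i$ keeps $\lesssim\Lambda B_i/\delta_i$ points. Screening computes $\hat\omega_i$ with probability $\int p_i\,d\rho_X^{(t)}\lesssim\delta_iB_i$. Its expected cost is therefore $\lesssim\Lambda\sum_{i<j}B_i^2$, which proves (d).

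The same count bounds the expected cost of level $j$ in the auxiliary process, including $A$, by $\tilde O(B_j^2/\lambda_j)$. Sum over $j$ and use (3.3). Rare events contribute negligibly, since there are only $T^2$ entries. $\square$

If the rows or columns of level $J$ have total weight above $2$, the method returns $0$. Otherwise $|k|^2\le2$ and $\|\hat C\|\le4$. In Sections 3.3 and 3.4 we condition on a construction for which Proposition 10 holds.

### 3.3 Regularization Error Estimation

Let $\Pi_j$ be the spectral projection of $\hat C$ for $[\lambda_j,\infty)$, and let $\Pi=\Pi_J$. Define

$$W=\hat C^{-1/2}\Pi,\qquad\varphi=Wk,\qquad\Sigma=WCW,\qquad b_\rho=\int f_\rho\varphi\,d\rho_X,$$

$$\Theta_s=\{\theta\in\operatorname{range}\Pi:\ |\hat C^{-s/2}\theta|\le2\},\qquad0\le s\le1.$$

We have $\|W\|^2\le1/\lambda$, and $|\theta|\le4$ on $\Theta_s$. Proposition 10(a) and Lemma 7 give

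$$\|\Sigma-\Pi\|\le\tfrac14,\qquad\int\varphi\varphi^\top d\rho_X^{(t)}\preceq2I.\tag{3.5}$$

**Lemma 11.** If $f=(LL^*)^{s/2}g$ with $\|g\|\le1$, then some $\theta\in\Theta_s$ satisfies $\|f-\theta^\top\varphi\|\lesssim\delta^s$. Conversely, every $\theta\in\Theta_s$ satisfies $\|(LL^*+\lambda)^{-s/2}\theta^\top\varphi\|\lesssim1$.

*Proof.* Let $c=(C+\lambda)^{-1}\Phi^*f$. Operator monotonicity gives

$$c^\top(\hat C+\lambda)^{1-s}c\le1.1\,c^\top(C+\lambda)^{1-s}c\le1.1\|(\Phi\Phi^*+\lambda)^{-s/2}f\|^2\le1.1/0.9.$$

Thus $\theta=\hat C^{1/2}\Pi c$ lies in $\Theta_s$, and $\theta^\top\varphi=\Phi\Pi c$. Also

$$\|f-\Phi c\|=\|\lambda(\Phi\Phi^*+\lambda)^{-1}f\|\lesssim\delta^s,\qquad\|\Phi(I-\Pi)c\|^2\lesssim c^\top(I-\Pi)(\hat C+\lambda)c\lesssim\lambda^s.$$

For the converse take $c=W\theta$. Then

$$\|(LL^*+\lambda)^{-s/2}\Phi c\|^2\lesssim c^\top(C+\lambda)^{1-s}c\lesssim c^\top\hat C^{1-s}c\le4.\qquad\square$$

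For $r\ge1/2$ we enlarge the range of this lemma by iterating the operator, in the spirit of [20]. Put $n=\lfloor2r\rfloor$ and $s=2r-n$. Let $L_n=LL^*L\cdots$ have $n$ alternating factors. Set

$$(\chi,\Theta,H)=\begin{cases}(\varphi,\Theta_s,LL^*),&n\text{ even},\\(\varphi',\Theta_s',L^*L),&n\text{ odd},\end{cases}\qquad\Gamma\theta=\int\varphi\,L_n(\theta^\top\chi)\,d\rho_X.$$

**Proposition 12.** Let $r\ge1/2$. There are a constant $c_r$ and $\theta^\circ\in c_r\Theta$ with $\|f_\rho-L_n(\theta^{\circ\top}\chi)\|\lesssim\lambda^r$. For every $\theta\in c_r\Theta$,

$$\|f_\rho-L_n(\theta^\top\chi)\|\lesssim|\Gamma\theta-b_\rho|+\lambda^r.$$

*Proof.* Let $P$ project onto the span of the coordinates of $\varphi$. Lemma 11 gives $\|(I-P)(LL^*)^{1/2}\|\le c_2\delta$ for an absolute constant $c_2$. Let $E$ be the spectral projection of $LL^*$ for $[0,4c_2^2\lambda]$. Then $\|(I-P)(I-E)\|\le1/2$, so every $h$ satisfies

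$$\|h\|\le2\|Ph\|+2\|Eh\|.\tag{3.6}$$

The transposed inequality holds too. Let $P_\chi$ project onto the span of $\chi$. Since $L_n^*L_n=H^n$, we obtain $\|L_n^*h\|\lesssim\|P_\chi L_n^*h\|+\delta^n\|h\|$. Thus $L_nL_n^*$ is bounded by a constant times $L_nP_\chi L_n^*+\lambda^n$.

The singular value decomposition gives $f_\rho=L_nH^{s/2}g_0$ with $\|g_0\|\le1$. By Lemma 11, $H^{s/2}g_0=\theta_1^\top\chi+e$ with $\theta_1\in\Theta$ and $\|e\|\lesssim\delta^s$. Apply (3.1) with $U=L_nP_\chi$, $h=L_ne$ and $\mu=\lambda^n$. With (3.5), this gives $\theta_2$ such that

$$\|L_n(e-\theta_2^\top\chi)\|\lesssim\delta^{n+s}=\lambda^r,\qquad|\theta_2|\lesssim\delta^s.$$

The second bound puts $\theta_2$ in a constant multiple of $\Theta$. Take $\theta^\circ=\theta_1+\theta_2$.

Now let $\theta\in c_r\Theta$ and $h=f_\rho-L_n(\theta^\top\chi)$. By Lemma 11, $\theta^\top\chi=(H+\lambda)^{s/2}g_1$ with $\|g_1\|\lesssim1$. Since $L_nH=LL^*L_n$ and $L_nL_n^*=(LL^*)^n$, we have $\|Eh\|\lesssim\lambda^r$. By (3.5), $\|Ph\|\lesssim|\Gamma\theta-b_\rho|$. Apply (3.6). $\square$

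### 3.4 Sample Error Estimation

Computing $\varphi(x)$ exactly may take far more than $N$ evaluations. We replace it by an unbiased estimate, using the multilevel Monte Carlo iteration of [21].

Put $q_j=\lambda_j(1+k^\top(\hat C+\lambda_j)^{-1}k)$. Proposition 10 and Lemma 7 give

$$q_j\le3,\qquad q_j\lesssim p_j\ \text{ outside }X_0,\qquad\int q_j\,d\rho_X^{(t)}\lesssim\lambda_jN_j.\tag{3.7}$$

The quadratic form of $C$ is at least $\lambda_j/2$ on unit vectors in the range of $\Pi_j$. Hence $\operatorname{rank}\Pi_j\lesssim N_j$ by Proposition 10(c).

**Lemma 13.** Fix $x$.

(a) With $\tilde O(N)$ expected evaluations one can generate $\tilde\varphi(x)\in\operatorname{range}\Pi$ with mean $\varphi(x)$ and $v(x):=\mathbb E|\tilde\varphi(x)|^2\lesssim q_J(x)/\lambda$.

(b) Let $\theta\in\operatorname{range}\Pi_j$. With $\tilde O(N_j)$ expected evaluations one can generate $\tilde y(x)$ with mean $\theta^\top\varphi(x)$ and

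$$\operatorname{Var}\tilde y(x)\lesssim|W\theta|^2q_j(x)/N_j,\qquad\mathbb E\tilde y(x)^2\lesssim|\theta|^2q_j(x)/\lambda_j.$$

Averaged over a fresh input, $\mathbb E\tilde y^2\lesssim|\theta|^2$.

*Proof.* Write $k=k(x)$. For probabilities $\pi_l$, let $S$ be diagonal with independent entries, equal to $1/\pi_l$ with probability $\pi_l$ and to $0$ otherwise. Computing $Sk$ takes $\sum\pi_l$ expected evaluations.

Take $\pi_l=\min\{1,2(\Pi_j)_{ll}\}$. With independent copies $S_i$, put

$$k^{(0)}=0,\qquad k^{(i+1)}=k^{(i)}+\Pi_jS_i(k-k^{(i)}).$$

Given $k^{(i)}$, the next iterate has mean $\Pi_jk$ and total variance at most $\frac12|k-k^{(i)}|^2$. Hence

$$\mathbb E|k-k^{(i+1)}|^2\le|(I-\Pi_j)k|^2+\tfrac12\mathbb E|k-k^{(i)}|^2.$$

Since $I-\Pi_j\preceq2\lambda_j(\hat C+\lambda_j)^{-1}$, the vector $\tilde k=k^{(2j+1)}$ satisfies $\mathbb E|k-\tilde k|^2\le4q_j(x)$. Also $|\Pi_j\varphi(x)|^2\le2q_j(x)/\lambda_j$. For (a), take $j=J$ and $\tilde\varphi=W\tilde k$.

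For (b), let $c=W\theta$, which we may assume nonzero. Draw a new $S$ with $\pi_l=\min\{1,N_jc_l^2/|c|^2\}$, and put $\tilde y=c^\top\tilde k+c^\top S(k-\tilde k)$. Given $\tilde k$, its mean is $c^\top k$ and its variance is at most $|c|^2|k-\tilde k|^2/N_j$. The claims follow from $|c|^2\le|\theta|^2/\lambda_j$, (3.5) and (3.7). $\square$

By (3.7), $v\lesssim1/\lambda$ everywhere, $v\lesssim p_J/\lambda$ outside $X_0$, and $\int v\,d\rho_X^{(t)}\lesssim N$.

Next we subsample according to the outputs, as in case-control sampling [22]. This is why most examples need no evaluation when $\gamma<1/2$.

**Proposition 14.** With $O(1/(\lambda\varepsilon))$ fresh examples and $\tilde O(N^2/\varepsilon)$ expected evaluations one can compute $\hat b$ such that $\mathbb E|\hat b-b_\rho|^2\lesssim\varepsilon$.

*Proof.* Take $\lceil1/(\lambda\varepsilon)\rceil$ examples and retain each with probability $\pi=\min\{1,\lambda Ny^2\}$. A retained example contributes $y\tilde\varphi(x)/\pi$, and any other contributes $0$. Let $\hat b$ be the average.

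The second moment of a contribution is at most

$$\mathbb E[y^2v(x)]+\frac{\mathbb Ev(x)}{\lambda N}\lesssim\frac1\lambda.$$

By (2.3), the bias is at most $\sqrt2\,\Delta/\delta\lesssim\varepsilon$. By (2.2), the expected number retained is $O(N/\varepsilon)$. $\square$

**Proposition 15.** Let $r\ge1/2$. With $O(N/\varepsilon)$ fresh inputs and $\tilde O(N^2/\varepsilon)$ expected evaluations one can compute:

(a) a matrix $\hat\Gamma$ with $\mathbb E\|\hat\Gamma-\Gamma\|^2\lesssim\varepsilon$;

(b) for a given $\theta\in c_r\Theta$, a network $f$ with $\mathbb E\|f-L_n(\theta^\top\chi)\|^2\lesssim\varepsilon$.

*Proof.* Let $K_i(u,u')$ be $K(u,u')$ for odd $i$ and $K(u',u)$ for even $i$.

(a) A block consists of $\lceil N\rceil$ inputs in the role of $v_0$, another $\lceil N\rceil$ in the role of $v_n$, and single inputs $v_1,\dots,v_{n-1}$. Generate one $\tilde\varphi(v_0)$ or $\tilde\chi(v_n)$ for each endpoint. Average

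$$\tilde\varphi(v_0)\,K_1(v_0,v_1)\cdots K_n(v_{n-1},v_n)\,\tilde\chi(v_n)^\top$$

over all pairs of endpoints. This costs $\tilde O(N^2)$.

Condition on the intermediate inputs, and expand the expected squared Frobenius norm of the average. The scalar factor is bounded by $1$. By (3.5) and Bessel's inequality, two terms sharing no endpoint contribute $O(1)$. Two sharing one endpoint contribute $O(N)$, and two sharing both contribute $O(N^2)$. These cases occur in proportions at most $1$, $2/N$ and $1/N^2$. So a block has second moment $O(1)$. Let $\hat\Gamma$ be the average of $\lceil1/\varepsilon\rceil$ blocks.

For the bias, expand $\varphi$ and $\chi$ in kernel sections. Each $v_i$ then occurs in exactly two kernel factors, in the same argument. Replace its law by $\rho_X$ using (2.3), one variable at a time. The bias is at most $2(n+1)\Delta/\lambda\lesssim\varepsilon$.

(b) Average $\lceil1/\varepsilon\rceil$ independent functions

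$$K(\cdot,v_1)K_2(v_1,v_2)\cdots K_n(v_{n-1},v_n)\,\tilde y(v_n),$$

where $\tilde y$ estimates $\theta^\top\chi$ as in Lemma 13(b) with $j=J$. Each has second moment $O(1)$. The same replacement argument bounds the bias by $O(\Delta/\delta)$. $\square$

For $r<1/2$ the regression function may be large on a small set, whose mass must then be estimated accurately. This produces the second term in $\kappa$.

**Proposition 16.** Let $r<1/2$, $\theta\in\Theta_{2r}$ and $0<\eta\le1$. With $O(J+\eta/(\lambda\varepsilon))$ fresh inputs and $\tilde O(N^2/\varepsilon+N^{2r}/\lambda)$ expected evaluations one can compute $\hat g$ such that $\mathbb E|\hat g-\Sigma\theta|^2\lesssim\varepsilon/\eta$.

*Proof.* Let $i$ be the largest index with $\lambda_i\ge\lambda N$, and put $\Pi_{-1}=0$. Split $\theta$ into the following pieces:

- $(\Pi_j-\Pi_{j-1})\theta$ for $0\le j\le i$, with level $j$ and scale $\nu=\lambda_j$;
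- $(\Pi-\Pi_i)\theta$, with level $j=J$ and scale $\nu=\lambda N$.

Each piece has squared norm $\lesssim\nu^{2r}$.

For each piece take $m=\lceil\eta(i+2)N\nu^{2r-1}/\varepsilon\rceil$ inputs and screen them at level $j$. For an input that passes, generate $\tilde y$ for this piece. Retain the input with probability $\min\{1,\nu^{1-2r}\tilde y^2/p_j\}$. A retained input contributes

$$\frac{\tilde y\,\tilde\varphi}{\min\{p_j,\ \nu^{1-2r}\tilde y^2\}},$$

where $\tilde\varphi$ is generated independently. Let $\hat g$ be the sum, over the pieces, of the averages over their $m$ inputs. Its bias is $O(\Delta/\lambda)$ by Lemma 7.

A contribution has second moment at most

$$\mathbb E[\tilde y^2v/p_j]+\nu^{2r-1}\mathbb Ev\lesssim N\nu^{2r-1}.$$

For pieces of the first kind, this follows from $\mathbb E[\tilde y^2|x]/p_j\lesssim\nu^{2r-1}$ outside $X_0$. For the last piece, it follows from $v/p_J\lesssim1/\lambda$ outside $X_0$ and $\mathbb E\tilde y^2\lesssim\nu^{2r}$. On $X_0$ the integrand is $O(T^3)$, so its contribution is negligible. The total variance is therefore $O(\varepsilon/\eta)$.

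Since $\nu\ge\lambda N$, the number of inputs is at most

$$i+2+\eta(i+2)^2(\lambda N)^{2r}/(\lambda\varepsilon).$$

The factor $(i+2)^2(\lambda N)^{2r}$ is bounded because $\lambda N\le4^{-i}$.

An input is retained with probability $\lesssim\nu$. By Proposition 10(d) and (3.3), its expected cost is

$$\tilde O(B_j^2+\delta_jB_jN_j+\nu N)=\tilde O(1+\lambda_jN_j^2+\nu N)=\tilde O(1+\nu N).$$

To justify the last step, note that $\lambda_JN_J^2=\nu N$ for the last piece. For the others, $\lambda_jN_j^2\le1$ if $\gamma\le1/2$, while $N_j^2\le N^{2(1-\gamma)}\le N$ if $\gamma>1/2$. Finally, $m=\tilde O(N^{2r}/\lambda)$ and $m\nu N=\tilde O(N^2/\varepsilon)$. $\square$

### 3.5 Lower Bounds

In this subsection $T$ and $\lambda\in(0,1]$ are arbitrary, and $N=\lfloor\lambda^{-\gamma}\rfloor$.

We use Assouad's lemma [17] in the following form. Let $\theta$ be uniform on $\{\pm1\}^N$. Suppose that flipping $\theta_j$ changes the law of the observations by Kullback–Leibler divergence at most $1/2$, on average over $j$ and $\theta$. Then every estimate of $\theta$ has at least $N/4$ wrong signs in expectation.

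**Proposition 17.** A method making at most $Q$ expected evaluations on every problem of the class has worst-case risk at least $\lambda^{2r}/1024$ in each of the following cases:

(a) on $\mathcal V$, if $Q\le N^2/(4\lambda^{2r})$;

(b) on $\mathcal V$, if $Q\le1/(2\lambda)$;

(c) on $\mathcal U$, if $r\le1/2$ and $Q\le N^{2r}/(6\lambda)$.

*Proof.* (a) We make each evaluation reveal one attribute, as in regression with limited observation [23]. Let $x=(\xi,l)$ be uniform on $\{\pm1\}^N\times\{1,\dots,N\}$. Put

$$K(x,x')=\sqrt{\lambda N}\,\xi_{l'},\qquad f_\rho=\beta\sum_j\theta_j\xi_j,\qquad\beta=\lambda^r/\sqrt N.$$

Add independent noise with density $e^{-|\cdot|}/2$. The operator $LL^*$ is $\lambda$ times the projection onto the span of the $\xi_j$. Hence $\mathcal N(\mu)\le N(\lambda/\mu)^\gamma$, and the problem is in $\mathcal V$.

Reveal all labels $l_t$, so that the observations determine $f_z$. Fix $j$, and condition on all outputs and on all signs except the $j$-th signs. The law of these variables is unchanged by flipping $\theta_j$. The remaining signs are conditionally independent. Their log-odds are at most $2\beta$ in absolute value and are negated by the flip. Reading one therefore adds at most $2\beta^2$ to the divergence.

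An evaluation reads a $j$-th sign only when its second argument has label $j$. By the chain rule, the average divergence is at most $2\beta^2Q/N\le1/2$. Estimate $\theta_j$ by the sign of $\langle f_z,\xi_j\rangle$. The risk is then at least $N\beta^2/4=\lambda^{2r}/4$.

(b) Let $X=\{0,\pm1\}$, $\rho_X(\pm1)=\lambda/2$, $K(x,u)=u$ and $y=\lambda^r$. Then $LL^*=\lambda\,1\otimes1$, and the problem is in $\mathcal V$. With probability at least $1-\lambda Q\ge1/2$, every evaluation returns $0$. On that event the unexamined centres are still symmetric, so $f_z$ has conditional mean zero. The risk is at least $\lambda^{2r}/2$.

(c) Put $a=\lambda N\le1$, $\beta=N^{-r}/2$ and $h=a^{r-1/2}/4$. An input is $x=(\ell,\zeta)$, with $\zeta$ uniform on $\{\pm1\}^N$ and independent of $\ell$. For $j\le N$ and $\xi=\pm1$, let

$$\mathbb P(\ell=(j,\xi))=\tfrac\lambda2(1+\beta\theta_j\xi).$$

With the remaining probability $1-a$, let $\ell=0$. When $\ell=0$, put $K(x,\cdot)=0$ and $y=0$. When $\ell=(j,\xi)$, put

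$$K(x,x')=\frac{1+\xi\zeta_j'}2,\qquad y\in\{0,4h\},\qquad f_\rho(x)=\frac h{1+\beta\theta_j\xi}.$$

We check membership in $\mathcal U$. First, $\mathbb Ey^2=4ah^2\le1$. Next, $LL^*$ has rank at most $N+1$ and trace at most $a$. So $\mathcal N(\mu)\le2N\min\{1,\lambda/\mu\}\le2\mu^{-\gamma}$.

Let $\psi_0=1_{\{\ell\ne0\}}$. Let $\psi_1=\theta_j\xi$ at $\ell=(j,\xi)$, and $\psi_1=0$ at $\ell=0$. Then

$$f_\rho=\frac{h(\psi_0-\beta\psi_1)}{1-\beta^2},\qquad\psi_0=L(2),\qquad\psi_1=L\Big(2\sum_j\theta_j\zeta_j\Big),\qquad\|\psi_0\|=\|\psi_1\|=\sqrt a.$$

By Hölder's inequality in the singular basis, any $\psi=Lg$ satisfies $\|(LL^*)^{-r}\psi\|\le\|\psi\|^{1-2r}\|g\|^{2r}$. Therefore

$$\|(LL^*)^{-r}f_\rho\|\le\tfrac43\,h\,a^{1/2-r}\cdot2\,(1+\beta N^r)=1.$$

Reveal all $\zeta_t$. The observations then determine $f_z$, which is a function of $\ell$ alone. We have

$$\mathbb P(\ell=(j,\xi),\,y=4h)=\frac\lambda8,\qquad\mathbb P(\ell=(j,\xi),\,y=0)=\frac\lambda2\Big(\frac34+\beta\theta_j\xi\Big).$$

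Thus the outputs carry no information about $\theta$, and neither do the labels of examples with $y\ne0$. Since $\mathbb P(y=0)\ge3/4$, revealing the label of an example with $y=0$ adds at most

$$\frac43\lambda\beta\log\frac{3/4+\beta}{3/4-\beta}\le11\lambda\beta^2$$

to the divergence for a flip of $\theta_j$. An evaluation is determined by one such label. The divergence is therefore at most $11\lambda\beta^2Q\le1/2$.

The two possible values of $f_\rho$ at $\ell=(j,1)$ differ by at least $2h\beta$, and this label has mass at least $\lambda/4$. Estimate $\theta_j$ by the value nearer to $f_z$. The risk is at least

$$\frac N4\cdot\frac\lambda4\cdot h^2\beta^2=\frac{\lambda^{2r}}{1024}.\qquad\square$$

### 3.6 Proofs of the Main Results

We return to the notation of Sections 3.1–3.4.

**Proof of Theorem 3.** Run the construction and compute $\hat b$. Suppose first that the conclusions of Proposition 10 hold.

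If $r\ge1/2$, let $\hat\theta$ minimize $|\hat\Gamma\theta-\hat b|$ over $c_r\Theta$. This set is bounded, so comparison with $\theta^\circ$ from Proposition 12 gives

$$|\Gamma\hat\theta-b_\rho|\lesssim\lambda^r+|\hat b-b_\rho|+\|\hat\Gamma-\Gamma\|.$$

Return the network of Proposition 15(b) for $\hat\theta$. Its risk is $O(\varepsilon)$ by Propositions 12, 14 and 15.

If $r<1/2$, Lemma 11 gives $\theta^\circ\in\Theta_{2r}$ with $\|f_\rho-\theta^{\circ\top}\varphi\|\lesssim\sqrt\varepsilon$. Hence $|b_\rho-\Sigma\theta^\circ|\lesssim\sqrt\varepsilon$. Start from $\theta^0=0$. For $l=1,\dots,J$, put

$$\theta^l=\operatorname{Proj}_{\Theta_{2r}}(\theta^{l-1}+\hat b-\hat g_l),\tag{3.8}$$

where $\hat g_l$ estimates $\Sigma\theta^{l-1}$ by Proposition 16 with $\eta=2^{l-J}$.

Let $e_l=(\mathbb E|\theta^l-\theta^\circ|^2)^{1/2}$. Euclidean projection onto a convex set is nonexpansive. By (3.5) and Minkowski's inequality,

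$$e_l\le\tfrac14e_{l-1}+O\big(2^{(J-l)/2}\sqrt\varepsilon\big).$$

So $e_J\lesssim4^{-J}+\sqrt\varepsilon\lesssim\sqrt\varepsilon$. The network $f_z=(\theta^J)^\top\varphi$ has risk $O(\varepsilon)$.

In both cases the number of examples is $O(\lambda^{-2r-1})$, which is at most $T/2$ when $c_*$ is large. The expected cost is $\tilde O(\lambda^{-\kappa})$, since $N^2/\varepsilon=\lambda^{-2r-2\gamma}$ and $N^{2r}/\lambda=\lambda^{-1-2r\gamma}$.

On the rare event where Proposition 10 fails, the cost is at most $T^2$. The conditional risk is $O(1/\lambda)$: unless the method returns $0$, the bounds $|\varphi|^2\lesssim1/\lambda$ and $\mathbb E\tilde y^2\lesssim|\theta|^2/\lambda$ still hold. This event is therefore negligible. $\square$

**Proof of Theorem 4.** For the lower bounds, apply Proposition 17 with $\lambda^{2r}$ equal to $2048$ times the target accuracy. Use $\mathcal V\subset\mathcal U$, and note that $\kappa=2r+2\gamma$ when $r\ge1/2$.

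The upper bound for $\mathcal U$ is Theorem 3. It also settles $\mathcal V$ when $r\ge1/2$ or $\gamma\ge1/2$, because then $\kappa=\kappa_0$.

It remains to treat $\mathcal V$ with $r,\gamma<1/2$. In (3.8), replace $\hat b-\hat g_l$ by a direct estimate of $b_\rho-\Sigma\theta$ at $\theta=\theta^{l-1}$. Take $m=\lceil c_3/\lambda+N/\varepsilon\rceil$ fresh examples, where $c_3$ is a large constant. Keep each with probability

$$p=\max\{p_J,\ N/(m\varepsilon)\}.$$

To toss this coin and find $p$, screen against the larger of the uniform number and $N/(m\varepsilon)$. This costs no more than ordinary screening. A kept example contributes $(y-\tilde y)\tilde\varphi/p$, where $\tilde y$ and $\tilde\varphi$ are generated independently at level $J$. The average over the $m$ examples is unbiased, with variance at most

$$\int\Big(M^2+(f_\rho-\theta^\top\varphi)^2+\operatorname{Var}\tilde y\Big)\frac v{mp}\,d\rho_X.$$

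We have $mp\ge N/\varepsilon$ everywhere, and $v/(mp)\lesssim1/c_3$ outside $X_0$. Lemma 13 gives $\int\operatorname{Var}\tilde y\,d\rho_X\lesssim\lambda|W\theta|^2\lesssim\varepsilon$.

To handle $X_0$, split $f_\rho$ at the eigenvalue $\mu=T^{-D}$ of $LL^*$. One part has norm at most $\mu^r$. The other equals $Lg_1$ with $\|g_1\|\le\mu^{r-1/2}$, so it is bounded by $\mu^{r-1/2}$. Hence $\int_{X_0}f_\rho^2\,d\rho_X\lesssim T^{-2rD}$. All other factors are polynomial in $T$, so $X_0$ is negligible for large $D$.

The variance is therefore $\lesssim\varepsilon+|\theta-\theta^\circ|^2/c_3$. For large $c_3$ we obtain $e_l\le\frac12e_{l-1}+O(\sqrt\varepsilon)$, and so $e_J\lesssim\sqrt\varepsilon$.

The $J$ steps use $Jm=o(T)$ examples. Since $\gamma<1/2$, we have $B_J=\tilde O(1)$ and $\delta N\le1$. Each step costs

$$\tilde O\big(m+(m\delta+N/\varepsilon)N\big)=\tilde O(\lambda^{-1}+N^2/\varepsilon)=\tilde O(\lambda^{-\kappa_0}).$$

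The construction of Section 3.2 fits within the same bound. $\square$

## 4. Discussion

We have determined the worst-case number of kernel evaluations for least square regression with a general bounded kernel, for every $r>0$ and $0<\gamma\le1$, up to logarithmic factors. Two consequences stand out.

- Under the unbounded hypothesis, small capacity does not reduce the worst-case number of examples, but it does reduce the number of evaluations. For $\gamma<1/2$ the minimax rate is attained although almost all inputs are never passed to the kernel.
- Compared with bounded conditional variance, the unbounded hypothesis raises the exponent exactly when $(1-r)(1-\gamma)>1/2$. In that region the dominant cost is estimating the masses of small sets on which $f_\rho$ is large.

The results count kernel evaluations rather than arithmetic operations, and the method of Theorem 3 reads a number of outputs proportional to $T$. It also requires $r$ and $\gamma$ to be known. The lower bounds use asymmetric kernels that depend on the accuracy, so they do not settle the question of [13] for Mercer kernels.
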